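# Near-optimal poisoning-proof knowledge aggregation for federated learning on label-skewed data

Claude

*Autonomous unpublished manuscript*

**Keywords:** Federated learning; Knowledge aggregation; Label skew; Poisoning attacks; Data-processing inequalities

## Abstract

Averaging the parameters of local classifiers can destroy what each has learned, and under label skew an honest model can look as abnormal as a poisoned one. We determine how well the knowledge in local models can be aggregated when up to $f$ clients are malicious. We assume that clients differ only in their label proportions, which the server knows. The local models are arbitrary black boxes. The *price* of a procedure is the worst-case ratio of its global excess log-loss to the data-weighted local excess log-loss of the honest clients.

Let $\lambda_j$ be the smallest overlap between two labels after $j$ clients are deleted. We prove that the best one-shot price lies between $1/\lambda_{2f}$ and $5/(4\lambda_{2f})$. It equals $1/\lambda_{2f}$ if every client holds equal shares of its labels, or if every client holds at most two labels. An explicit rule is within a factor 9 of optimal. These upper bounds hold at every input.

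If every label has at least $2f+1$ holders and honest clients report accurate inference losses, the price falls to $1/\lambda_f$, up to an additive error. No bounded amount of further communication improves this factor. Repeated training then reduces the honest clients' excess loss at the contraction rate of their local learners, down to an error floor. The aggregated models are ensembles of the uploads.

## 1. Introduction

Federated Learning (FL) builds one model from data that remain with many clients. Its standard aggregation step is a weighted average of locally trained parameters [17]. This step is fragile when clients hold different labels, and it lets a malicious client alter the global model.

Zeng et al. [22] call the first weakness the *mean fallacy*: an average responds to the size of the parameters rather than to the knowledge they encode. They compare the average with an ideal model that keeps the best local performance on every label, and observe both dilution and forgetting. Their method, FedVSA, weights clients by a softmax of their inference losses and uses the same losses to detect poisoning. This raises a basic question. **How much of the honest clients' knowledge can any server retain under attack, and what do inference losses add?**

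Existing theory does not answer it. Guarantees for robust aggregation usually deteriorate with the disagreement among honest clients [3,7,13]. Guarantees for combining predictors usually assume honest participants and information about their input densities [12,15]. Two obstacles must be overcome together:

- **Honest models are unreliable outside their data.** A client that has seen only cats and dogs may give any answer on a truck. On a given input, most honest models can be confidently wrong.
- **Useful answers come from a minority.** Only a few clients may know how to distinguish two given labels, and the attackers can concentrate among them.

We answer the question for label skew, the setting of the usual shard and Dirichlet benchmarks. We aggregate predictions, so no convexity, smoothness or common architecture is needed. The contributions are as follows:

- We determine the optimal one-shot price within a factor $5/4$ for every table of label shares, and exactly for two families of tables. Up to that factor, $f$ attackers cost as much as $2f$ absent clients (Theorem 1).
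- We give a rule within a factor 9 of optimal. It uses trimmed means and one convex program with a variable for each label (Theorem 2).
- Given accurate loss reports and $2f+1$ holders per label, we show that $f$ attackers cost only as much as $f$ absent clients, up to an additive error. This is optimal under bounded communication (Theorems 3 and 4).
- Under the same conditions, one global model, adjusted to each client's label proportions, matches every upload on that client's data up to a small total error. Aggregation therefore preserves the contraction rate of local training (Corollary 1).

## 2. Related work

### 2.1. Data heterogeneity in FL

**Correcting local training.** Logit calibration adjusts local predictions for local label frequencies [23]. We use the same Bayes correction, but we do not average parameters.

**Combining predictors.** The distribution-weighted rule of [15] requires the source densities. FedGO [12] obtains the corresponding weights from discriminators. Pairwise coupling [10] and later methods [6,20] merge classifiers trained on different label sets. Ahn et al. [2] connect exact classification by perfect local experts with covering all label pairs. Our results concern imperfect probabilistic models, some of which are malicious.

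### 2.2. Threats against FL

**Robust statistics.** Medians and trimmed means [21] have been extended to heterogeneous gradients [3,13]. Under gradient dissimilarity alone, an error floor is unavoidable [13]. BOBA [5] uses the geometry of gradients under label skew. Closest in aim is robust federated inference [7], whose bounds depend on the dissimilarity of honest predictions and on a margin. Our bounds contain neither quantity. The comparison of $f$ errors with $2f$ erasures is classical in coding theory and underlies $2f$-redundancy [9]. Theorem 1 is a quantitative version for log-loss.

**Validation.** BaFFLe [4] and FedVSA [22] ask clients to evaluate the global model. Our audit evaluates each upload label by label. Its accept-if-better loop follows multi-group learning [8,19]. The update must be different here, because the groups depend on the label, which is unknown at prediction time.

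### 2.3. Analytical tools

Our overlap comes from strong data processing, whose constant is attained on two inputs [18]. Lemma 3 restates that fact, and the two-point splitting in Lemma 1 follows the same idea. The new step is that the comparison survives when each client's curvature is evaluated at a *different, smaller* measure. We combine this step with the pairwise mass transfers of pipage rounding [1] and the KKM lemma [14].

## 3. Observations

### 3.1. Reweighting does not remove the mean fallacy

Take $K\ge3$ equally likely labels, where label $y$ has a single one-hot input $x_y$. A linear softmax model is then a table of logits. Let every client hold two labels $a<b$. Its model has logit $t>0$ at $(x_a,a)$ and $(x_b,b)$, logit $3Kt$ at $(x_y,a)$ for $y\notin\{a,b\}$, and zero elsewhere. All local losses tend to zero as $t\to\infty$.

Average these tables with any convex weights. Let $u_y$ be the total weight of the holders of $y$. Since $\sum_yu_y=2$, at most two labels have $u_y>2/3$. For every other $y$, the correct logit on $x_y$ is at most $t$, while the $K-1$ wrong logits sum to at least $Kt$. **The accuracy is at most $2/K$, however the weights were chosen.**

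### 3.2. Outlier removal discards knowledge

Suppose instead that each client predicts only its own labels. If fewer than half of the clients hold $y$, the median of their probabilities for $y$ is zero on every input. A robust rule must therefore compare clients on the distinctions that they have learned.

## 4. Problem statement

### 4.1. Learning problem under label skew

There are $n$ clients and $K\ge2$ labels. Let $\Delta$ be the probability simplex on the labels. The target pair $(X,Y)$ has a positive label prior $\pi$ and posterior $p_x\in\Delta$.

**Assumption 1** *(Label skew).* Client $k$ holds the target distribution reweighted by $W_k(Y)$. Here $W_k\ge0$, $W_k\ne0$, and $\sum_kW_k(y)\le1$ for every $y$. The server knows $\pi$ and all $W_k$.

In a partitioned dataset, $W_k(y)$ is client $k$'s share of label $y$. Let $S_k=\{y:W_k(y)>0\}$. Client $k$ uploads a model $g_k$ whose predictions are positive probability vectors on $S_k$. A softmax model can be restricted to $S_k$ and renormalized without increasing its local loss.

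**Assumption 2** *(Attackers).* We have $n>2f$, and an unknown set $H$ of at least $n-f$ clients is honest. The others may collude and send arbitrary models and messages.

For $p\in\Delta$, define its adjustment to client $k$, and the regret of a local prediction $g$, by

$$p_{|k}(y)=\frac{W_k(y)p(y)}{W_k\cdot p},\qquad G_k(p,g)=(W_k\cdot p)\,\mathrm{KL}(p_{|k}\|g).\tag{1}$$

We set $G_k=0$ when $W_k\cdot p=0$. The global and local losses are

$$L(q)=\mathbb E[-\ln q(Y|X)],\qquad L_k(g)=\mathbb E[-W_k(Y)\ln g(Y|X)].$$

Their excesses over the respective Bayes losses are

$$R(q)=\mathbb E\,\mathrm{KL}(p_X\|q(X)),\qquad R_k(g)=\mathbb E\,G_k(p_X,g(X)).\tag{2}$$

Each $R_k$ already includes the client's data share $\alpha_k=W_k\cdot\pi$, and $\sum_k\alpha_k\le1$.

### 4.2. The price of aggregation

**Definition 1** *(Price).* A one-shot procedure maps the uploaded models, possibly at random, to a global model $q$. It has price $C$ if

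$$\mathbb E\,R(q)\le C\sum_{k\in H}R_k(g_k)\tag{3}$$

for every distribution with prior $\pi$, every admissible $H$, and all uploads. Let $C_f$ be the infimum of these prices.

A finite price means that perfect honest models give a perfect global model, whatever the attackers do.

**Definition 2** *(Overlap).* For $0<\beta<1$, let $h_\beta(a,b)=(\beta/a+(1-\beta)/b)^{-1}$, with value zero if $ab=0$. For a set $I$ of clients, put

$$\lambda(I)=\min_{y\ne z}\inf_\beta\sum_{k\in I}h_\beta(W_k(y),W_k(z)),\qquad
\omega(I)=\min_{y\ne z}\sum_{k\in I}\min\{W_k(y),W_k(z)\}.\tag{4}$$

Let $\lambda_j$ and $\omega_j$ be the minima of these quantities over $|I|=n-j$.

Since $h_\beta(a,b)\ge\min\{a,b\}$ and $h_{1/2}(a,b)\le2\min\{a,b\}$, we have

$$\omega_j\le\lambda_j\le2\omega_j.\tag{5}$$

Both overlaps are positive exactly when every pair of labels is held together by more than $j$ clients. They also reflect imbalance inside a client, since that client's contribution to $\omega$ is limited by its scarcer label.

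### 4.3. Property analysis on the optimal price

**Theorem 1** *(Optimal one-shot price). Under Assumptions 1 and 2, with $1/0=\infty$,*

$$\frac1{\lambda_{2f}}\le C_f\le\frac{5}{4\lambda_{2f}}.\tag{6}$$

*Moreover, $C_f=1/\lambda_{2f}$ in each of the following cases:*

*(a) every $W_k$ is constant on $S_k$;*

*(b) every client holds at most two labels, with arbitrary imbalance.*

*Each finite upper bound $C$ is attained by a rule acting on one input at a time. From predictions $g_1,\dots,g_n$, it returns one $q\in\Delta$ such that*

$$\mathrm{KL}(p\|q)\le C\sum_{k\in H}G_k(p,g_k)\quad\text{for all }p\in\Delta\text{ and all }|H|\ge n-f.\tag{7}$$

**Proof.** We outline the steps here and give the details in Appendix A.2. Each pair $(p,H)$ is a possible explanation of the uploads, and one $q$ must suit all explanations. Two explanations share $n-2f$ trusted clients, but many explanations may share none. We show that an entropy deficit is concave when weight moves between any *two* explanations. Pairwise intersections therefore suffice. □

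For example, suppose that each client holds $s\ge2$ labels and that each label pair occurs at exactly $m>2f$ clients. If every label is divided equally among its holders, then

$$C_f=\frac{K-1}{s-1}\cdot\frac{m}{m-2f}.\tag{8}$$

The first factor is the cost of heterogeneity, and the second is the cost of poisoning.

Inequality (7) also applies to inputs carrying a backdoor trigger. Suppose that all honest holders of $y$ give it probability at least $u$ on some input. Taking $p$ to be the point mass at $y$ gives $q(y)\ge u^C$, regardless of all other predictions.

## 5. Design of the aggregation rules

### 5.1. Overview

The rule in Theorem 1 comes from an existence argument. We now give an efficient one-shot rule and an interactive rule that uses inference losses.

**Table 1.** Guarantees under Assumptions 1 and 2. The last row also needs Assumption 3 and has an additive error.

| Rule | Clients needed per label pair | Price | Scope |
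|---|---|---|---|
| Theorem 1 | $2f+1$ | at most $5/(4\lambda_{2f})$ | every input |
| Algorithm 1 | $2f+1$ | at most $9/\lambda_{2f}$ | every input |
| Algorithm 2 | $f+1$ | $1/\lambda_f$ | expected loss |

### 5.2. Poisoning-proof one-shot aggregation

Algorithm 1 estimates the log-odds of each label pair from the clients holding both labels. It then reconciles these estimates.

> **Algorithm 1: Aggregation at one input.**
>
> **Input:** predictions $g_1,\dots,g_n$.
>
> 1. For every pair $y\ne z$:
>    - Set $c_k=\min\{W_k(y),W_k(z)\}$, and let $c^*$ be the $(2f+1)$-th largest $c_k$.
>    - For each $k$ with $c_k>0$, place mass $\min\{c_k,c^*\}$ at the point $\theta^k_{yz}=\ln\frac{g_k(y)}{W_k(y)}-\ln\frac{g_k(z)}{W_k(z)}$.
>    - Remove mass $fc^*$ from each end, splitting atoms if necessary. Let $\Theta_{yz}$ be the mean of the remainder.
> 2. Set $\Theta_{yy}=0$.
> 3. **Return** the solution of $q=\mathrm{softmax}(\Theta q)$.

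The matrix $\Theta$ is antisymmetric, and step 3 asks for a quantal response equilibrium [16] of the game $\Theta$. A solution exists by Brouwer's theorem. Since $q^\top\Theta q=0$,

$$\mathrm{KL}\big(q\,\|\,\mathrm{softmax}(\Theta q)\big)=\sum_yq_y\ln q_y+\ln\sum_ye^{(\Theta q)_y}.$$

The right side is strictly convex, so the solution is its unique minimizer on $\Delta$.

**Theorem 2** *(An efficient rule). Under Assumptions 1 and 2, if $\lambda_{2f}>0$, Algorithm 1 satisfies (7) with*

$$C=\frac9{2\omega_{2f}}\le\frac9{\lambda_{2f}}.$$

**Proof.** See Appendix A.3. □

### 5.3. Value-sensitive aggregation with audited losses

Define the *value* of an upload, relative to the current global model $q$, as

$$v_k=L_k(q_{|k})-L_k(g_k)=\sum_{y\in S_k}\pi(y)W_k(y)\ell_{k,y},\qquad
\ell_{k,y}=\mathbb E\Big[\ln\frac{g_k(y|X)}{q_{|k}(y|X)}\,\Big|\,Y=y\Big].\tag{9}$$

Any holder of $y$ can estimate $\ell_{k,y}$, even if it holds none of client $k$'s other labels. Clients can thus verify a distinction that they could not have learned themselves.

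**Assumption 3** *(Loss reports).* Every label has at least $2f+1$ holders, and all uploads have finite local loss. Honest holders of $y$ report $\ell_{k,y}$ with error at most $\xi$.

> **Algorithm 2: Audited aggregation.**
>
> **Input:** current model $q$, uploads $g_1,\dots,g_n$, tolerance $\varepsilon>0$.
>
> 1. For every $k$ and $y\in S_k$, let $\hat\ell_{k,y}$ be the median report of the holders of $y$.
> 2. Set $\hat v_k=\sum_{y\in S_k}\pi(y)W_k(y)(\hat\ell_{k,y}-\xi)$ and $A=\{k:\hat v_k>0\}$.
> 3. If $\sum_{k\in A}\hat v_k\le\varepsilon$, **return** $q$.
> 4. Replace $q$ by the following model and go to step 1:
> $$q^+(y|x)=\Big(1-\sum_{k\in A}W_k(y)\Big)q(y|x)+\sum_{k\in A}\big(W_k\cdot q(x)\big)\,g_k(y|x).$$

The weight $W_k\cdot q(x)$ depends on the input. This is how the update avoids the example in §3.1.

**Theorem 3** *(Aggregation without dilution). Let Assumptions 1–3 hold. Call Algorithm 2 any number of times with arbitrary uploads, starting from the constant model $\pi$ and continuing from each output. Then:*

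*(a) Every update lowers $L$ by more than $\varepsilon$. There are at most $(\ln K)/\varepsilon$ updates over all calls.*

*(b) Every call returns a model satisfying*

$$\sum_{k=1}^n\big[L_k(q_{|k})-L_k(g_k)\big]_+\le\varepsilon+2\xi.$$

*(c) That model also satisfies*

$$\lambda_fR(q)\le\sum_{k\in H}R_k(q_{|k})\le\sum_{k\in H}R_k(g_k)+\varepsilon+2\xi.$$

**Proof.** See Appendix A.4. □

Part (b) is a client-wise, log-loss counterpart of the ideal model in [22]. It holds even if some labels never occur together. For repeated training, we describe the local learners by their relative progress, in the spirit of [11].

**Corollary 1** *(Convergence). In the setting of Theorem 3, let $q^t$ be the model after training round $t$, with $q^0=\pi$. Put $E_t=\sum_{k\in H}R_k(q^t_{|k})$. Suppose that the honest uploads satisfy*

$$\sum_{k\in H}R_k(g_k^t)\le(1-\gamma)E_{t-1}+\gamma\zeta$$

*in every round, for some $0<\gamma\le1$ and $\zeta\ge0$. Then*

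$$\lambda_fR(q^T)\le E_T\le(1-\gamma)^T\ln K+\zeta+\frac{\varepsilon+2\xi}{\gamma}.\tag{10}$$

The constants $\gamma$ and $\zeta$ describe local training and may depend on the local problems. Aggregation adds no further dependence on the skew or the attackers to the bound on $E_T$.

**Theorem 4** *(Limits of interaction). Let Assumptions 1 and 2 hold and let $0<C<\infty$. Suppose that $C<1/\lambda_f$, or that some label has at most $2f$ holders. Then there is $\eta>0$ with the following property. For every $N$, no procedure that receives the uploads and $N$ further bits from the clients can guarantee*

$$\mathbb E\,R(q)\le C\sum_{k\in H}R_k(g_k)+\eta$$

*on all instances. The bits may be requested interactively.*

**Proof.** See Appendix A.5. □

In example (8), provided that every label has $2f+1$ holders, accurate inference losses replace $m-2f$ by $m-f$. A single honest client can then supply a distinction on which it is outnumbered by attackers.

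## 6. Discussion

### 6.1. Overheads

At each input, Algorithm 1 evaluates the uploads, performs $O(K^2n\log n)$ operations and solves one convex program in $K$ variables. Algorithm 2 needs at most $T+(\ln K)/\varepsilon$ reporting steps over $T$ training rounds. Clients must evaluate other clients' models, and the ensemble grows with the number of training rounds. We do not bound the error of distilling it into a fixed architecture.

### 6.2. Authenticity of the reports

The accuracy in Assumption 3 can be obtained from samples. Suppose that uploads are required to give probability at least $\kappa$ to each held label. After $j$ updates, $q(y|x)\ge\kappa^j\pi(y)$, so the log-ratios in (9) are bounded. Hoeffding's inequality on fresh held-out data then gives accurate reports with high probability. The sample size does not depend on the number of model parameters. The audit controls expected loss and need not detect a rare trigger.

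### 6.3. Scope of the results

The label shares must be disclosed, and feature shift is not covered. If $\lambda_f=0$, the global bound in Theorem 3 is vacuous, although its local guarantees remain valid. We have not determined whether $5/4$ can be replaced by 1 for every table of shares. We report no experiments.

## 7. Conclusion

Under label skew with known shares, the overlap between label pairs determines how much knowledge survives poisoning. In one shot, $f$ attackers cost as much as $2f$ absent clients, within a factor $5/4$. With accurate inference losses and $2f+1$ holders per label, they cost as much as $f$ absent clients, up to an additive error. Under those conditions, aggregation also preserves the contraction rate of local training.

## Appendix A. Details of the analysis

### A.1. Key lemmas

For $m\in\mathbb R_+^K$, define

$$\Lambda_k(m)=\sum_yW_k(y)m_y\ln\big(W_k(y)m_y\big)-(W_k\cdot m)\ln(W_k\cdot m),$$

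with $0\ln0=0$. Let $\Lambda_0$ be the same function for the all-ones weight vector. These functions are continuous and positively homogeneous. At a positive $m$, the second derivative in direction $\delta$ is

$$Q_k(m,\delta)=\sum_y\frac{W_k(y)\delta_y^2}{m_y}-\frac{(W_k\cdot\delta)^2}{W_k\cdot m}
=\min_{a\in\mathbb R}\sum_yW_k(y)\frac{(\delta_y-am_y)^2}{m_y}.\tag{11}$$

Hence $\Lambda_k$ is convex. Definition (1) extends to all $m\in\mathbb R_+^K$, and

$$G_k(m,g)=\Lambda_k(m)-\sum_{y\in S_k}W_k(y)m_y\ln g(y)\ge0.\tag{12}$$

The following lemmas do not use the condition $\sum_kW_k(y)\le1$. They are proved in A.6–A.9.

**Lemma 1** *(Curvature with missing mass). Let $\sum_y\delta_y=0$, and let $0<r_k\le r$ coordinatewise for $k\in I$. Then*

$$\sum_{k\in I}Q_k(r_k,\delta)\ge c\sum_y\frac{\delta_y^2}{r(y)}$$

*holds with $c=c(I):=\max\{\omega(I),\frac45\lambda(I)\}$. If every $r_k=r$, it holds with $c=\lambda(I)$.*

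**Lemma 2** *(A common prediction). Let $\mathcal H$ be a family of client sets and put $c=\min_{H,H'\in\mathcal H}c(H\cap H')$. If $\mathcal H=\{I\}$, one may instead take $c=\lambda(I)$. Suppose $c>0$. For all predictions $g_1,\dots,g_n$, there is $q\in\Delta$ such that*

$$c\,\mathrm{KL}(p\|q)\le\sum_{k\in H}G_k(p,g_k)\quad\text{for all }p\in\Delta,\ H\in\mathcal H.$$

**Lemma 3** *(Strong data processing; cf. [18]). For $p\in\Delta$ and positive $q\in\Delta$,*

$$\sum_{k\in I}G_k(p,q_{|k})\ge\lambda(I)\,\mathrm{KL}(p\|q).$$

*Conversely, for each $c>\lambda(I)$ there are positive vectors $r$ and $p_\pm=r\pm\delta$ in $\Delta$ such that $J_I<cJ$, where*

$$J=\frac12\sum_\pm\mathrm{KL}(p_\pm\|r),\qquad J_I=\frac12\sum_\pm\sum_{k\in I}G_k(p_\pm,r_{|k}).$$

**Lemma 4** *(Trimming). Suppose $\omega_{2f}>0$ and fix $|H|\ge n-f$. For each $y\ne z$ there are weights $s_k(y,z)=s_k(z,y)$ in $[0,\min\{W_k(y),W_k(z)\}]$ such that*

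$$\sum_{k\in H}s_k(y,z)=\omega_{2f},\qquad\sum_{k\in H}s_k(y,z)\theta^k_{yz}=\omega_{2f}\Theta_{yz}.$$

*Terms with zero weight are omitted.*

### A.2. The proof of Theorem 1

**Upper bound.** Assume $\lambda_{2f}>0$. Apply Lemma 2 to all sets of at least $n-f$ clients. Any two such sets share at least $n-2f$ clients, so (7) holds with

$$1/C=\max\{\omega_{2f},\tfrac45\lambda_{2f}\}.$$

The valid outputs form a nonempty compact convex set whose graph, as a function of the predictions, is closed. Choosing its point of least norm gives a Borel rule. Integrating (7) with $p=p_x$ gives (3). In case (a), $\lambda_{2f}=\omega_{2f}$, which gives the sharper bound.

**Case (b).** Fix $y\ne z$, and let $I_{yz}$ be the set of clients with $S_k=\{y,z\}$. Only these clients contribute to the overlap of this pair. Regard them as a two-label problem.

For each binary distribution $p$ and admissible $H$, consider the binary distributions $b$ satisfying

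$$\lambda_{2f}\mathrm{KL}(p\|b)\le\sum_{k\in H\cap I_{yz}}G_k(p,g_k).\tag{13}$$

They form a compact interval. The intervals for $(p,H)$ and $(p',H')$ intersect, by Lemma 2 applied to the single set $H\cap H'\cap I_{yz}$. Pairwise intersecting compact intervals have a common point, which we call $b_{yz}$. It is positive, because the right side of (13) is finite for positive $p$.

Create one virtual client per pair, with weight 1 on $y$ and $z$ and prediction $b_{yz}$. These clients have overlap 1. Lemma 2, applied to the single set of all virtual clients, gives $q$ with

$$\mathrm{KL}(p\|q)\le\sum_{y<z}G_{\{y,z\}}(p,b_{yz})\quad\text{for all }p\in\Delta.$$

By (13) and homogeneity, the right side is at most $\lambda_{2f}^{-1}\sum_{k\in H}G_k(p,g_k)$.

**Lower bound.** Choose $|I|=n-2f$ with $\lambda(I)=\lambda_{2f}$. Split the other clients into sets $B_1,B_2$ of size $f$. For $c>\lambda(I)$, take $r,p_\pm$ from Lemma 3.

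Use three inputs $x_+,x_-,x_0$, with masses $\nu/2,\nu/2,1-\nu$. The posterior at $x_0$ is $(\pi-\nu r)/(1-\nu)$, which is positive for small $\nu>0$. In distribution $D_0$, both $x_\pm$ have posterior $r$. In $D_1$, their posteriors are $p_\pm$. Both distributions have prior $\pi$.

Let $I\cup B_1$ upload their Bayes models for $D_0$, and let $B_2$ upload theirs for $D_1$. These uploads have two explanations:

- The truth is $D_0$ and $B_2$ is malicious. The honest regret is zero, so a procedure with finite price must almost surely output the posterior of $D_0$.
- The truth is $D_1$ and $B_1$ is malicious. The same output has regret $\nu J$, while the honest regret is $\nu J_I<c\nu J$.

Thus every price is at least $1/c$. Let $c$ decrease to $\lambda_{2f}$. □

### A.3. The proof of Theorem 2

Write $\omega=\omega_{2f}$ and fix $H$. The output $q$ is positive, so by continuity we may take $p$ positive.

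**Step 1: an identity.** We have $\ln q_y=(\Theta q)_y-\ln Z$ for a normalizer $Z$. Antisymmetry gives $\sum_yq_y\ln q_y=-\ln Z$. Therefore

$$D:=\mathrm{KL}(p\|q)+\mathrm{KL}(q\|p)=\sum_{y,z}p_yq_z\Big(\ln\frac{p_y}{p_z}-\Theta_{yz}\Big).\tag{14}$$

For $y\in S_k$, put $e_k(y)=\ln(p_{|k}(y)/g_k(y))$. Then $\ln(p_y/p_z)-\theta^k_{yz}=e_k(y)-e_k(z)$. Since $g_k$ sums to one,

$$G_k(p,g_k)=\sum_{y\in S_k}W_k(y)p_y\big(e_k(y)+\exp(-e_k(y))-1\big).\tag{15}$$

Put $t_y=q_y/p_y$ and

$$A_y=\sum_zp_z(t_y-t_z)_+,\qquad B_y=\sum_zp_z(t_z-t_y)_+.$$

Then $A_y-B_y=t_y-1$ and $B_y\le1$. For $y\in S_k$, define $a_k(y)$ and $b_k(y)$ by the same two sums, with each term multiplied by $s_k(y,z)/W_k(y)$. Lemma 4 gives $0\le a_k(y)\le A_y$ and $0\le b_k(y)\le B_y$, together with

$$\sum_{k\in H}W_k(y)a_k(y)=\omega A_y,\qquad\sum_{k\in H}W_k(y)b_k(y)=\omega B_y.\tag{16}$$

Substitute Lemma 4 into (14) and collect the coefficient of $e_k(y)$. Since $p_yq_z-p_zq_y=p_yp_z(t_z-t_y)$, we obtain

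$$\omega D=-\sum_{k\in H}\sum_{y\in S_k}W_k(y)p_y\,e_k(y)\big(a_k(y)-b_k(y)\big).\tag{17}$$

**Step 2: separating the local errors.** Let $\phi(u)=(1+u)\ln(1+u)-u$ for $u\ge-1$. This function is convex and nonnegative, with $\phi(0)=0$. Maximizing over $v$ shows that

$$-vu\le v+\exp(-v)-1+\phi(u).\tag{18}$$

For $0\le a\le A$ and $0\le b\le B\le1$, convexity also gives

$$\phi\Big(\frac{a-b}3\Big)\le\phi\Big(\frac a3\Big)+\phi\Big(-\frac b3\Big)\le\frac aA\phi\Big(\frac A3\Big)+\frac bB\phi\Big(-\frac B3\Big),$$

where terms with zero denominator are zero. Apply (18) to (17) with $v=e_k(y)$ and $u=(a_k(y)-b_k(y))/3$. By (15) and (16),

$$\omega D\le3\sum_{k\in H}G_k(p,g_k)+\omega\sum_yp_y\big[3\phi(A_y/3)+3\phi(-B_y/3)\big].\tag{19}$$

**Step 3: absorbing the remainder.** Let $\tau=\frac12\|p-q\|_1$ and $m_y=\min\{A_y,B_y\}$. If $t_y\ge1$ then $B_y\le\tau$, and otherwise $A_y\le\tau$. Hence $m_y\le\tau$. We use $\phi(u)\le u^2/2$ and $\phi(-u)\le u^2$ for $0\le u\le1$.

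If $t_y\ge1$, then $A_y=t_y-1+m_y$ and $B_y=m_y$. By convexity, the bracket in (19) is at most

$$\phi(t_y-1)+2\phi(m_y/2)+3\phi(-m_y/3)\le\phi(t_y-1)+\tfrac7{12}\tau^2.$$

If $t_y<1$, then $-B_y=t_y-1-m_y$ and $A_y=m_y$. The bracket is at most

$$\phi(t_y-1)+2\phi(-m_y/2)+3\phi(m_y/3)\le\phi(t_y-1)+\tfrac23\tau^2.$$

Now $\sum_yp_y\phi(t_y-1)=\mathrm{KL}(q\|p)$, which cancels the same term in $D$. Pinsker's inequality states that $2\tau^2\le\mathrm{KL}(p\|q)$. Thus

$$\omega\,\mathrm{KL}(p\|q)\le3\sum_{k\in H}G_k(p,g_k)+\frac\omega3\mathrm{KL}(p\|q).$$

Rearranging and using (5) completes the proof. □

### A.4. The proofs of Theorem 3 and Corollary 1

Each median lies between two honest reports. Hence

$$v_k-2\alpha_k\xi\le\hat v_k\le v_k.\tag{20}$$

At every input, $q^+$ is positive and sums to one. By (1),

$$\frac{q^+(y)}{q(y)}=1-\sum_{k\in A}W_k(y)+\sum_{k\in A:\,y\in S_k}W_k(y)\frac{g_k(y)}{q_{|k}(y)}.$$

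The right side is a convex combination of 1 and the displayed ratios. Taking logarithms, applying Jensen's inequality and averaging over $(X,Y)$ gives

$$L(q)-L(q^+)\ge\sum_{k\in A}v_k\ge\sum_{k\in A}\hat v_k>\varepsilon.$$

The initial loss is at most $\ln K$, and losses are nonnegative. This proves (a).

At termination, (20) gives $\sum_k(v_k)_+\le\varepsilon+2\xi\sum_k\alpha_k$, which proves (b). The second inequality in (c) follows from (b). The first follows by integrating Lemma 3, since $\lambda(H)\ge\lambda_f$.

For the corollary, $E_0\le\sum_kL_k(\pi_{|k})\le\sum_k\alpha_k\ln K\le\ln K$. Part (c) gives

$$E_t\le(1-\gamma)E_{t-1}+\gamma\zeta+\varepsilon+2\xi.$$

Iterating proves (10). □

### A.5. The proof of Theorem 4

**Case $C<1/\lambda_f$.** Choose $|H|=n-f$ with $\lambda(H)=\lambda_f$, and choose $\lambda_f<c<1/C$. Lemma 3 gives $r,\delta$ with $CJ_H<J$.

Keep the input $x_0$ from A.2. Replace $x_\pm$ by inputs $(i,\pm)$ for $1\le i\le M$, each of mass $\nu/(2M)$. Their posteriors are $r\pm\sigma_i\delta$, where the $\sigma_i$ are independent uniform signs. For every $\sigma$, the prior is $\pi$.

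Every client uploads $r_{|k}$ on these inputs and its Bayes prediction at $x_0$. The uploads do not depend on $\sigma$, and the honest regret is $\nu J_H$.

Let $V$ be the server's entire view, including its randomness. Independence of the signs gives the mutual information bound

$$\sum_i\mathrm I(\sigma_i;V)\le\mathrm I(\sigma;V)\le N\ln2.$$

Let $Y$ be a fresh label at $(i,+)$ or $(i,-)$. The expected regret at that input is at least

$$\mathrm H(Y|V)-\mathrm H(Y|\sigma_i)=J-\mathrm I(Y;V)\ge J-\mathrm I(\sigma_i;V),$$

where $\mathrm H$ denotes entropy. Some $\sigma$ therefore has $\mathbb E\,R(q)\ge\nu(J-N\ln2/M)$. Take $\eta=\nu(J-CJ_H)/2$ and then take $M$ large.

**Case of a label $y$ with at most $2f$ holders.** Split its holders into sets $B_1,B_2$ of size at most $f$. Use two inputs, on which every other class is uniform. Class $y$ has input distribution $(1/3,2/3)$ in world 1 and $(2/3,1/3)$ in world 2.

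Clients in $B_j$ always behave as honest clients of world $j$ and upload its Bayes models. All other clients have the same data in both worlds and upload their Bayes models. In world $j$, the attackers are $B_{3-j}$.

The server's view has the same law in both worlds, and the honest regret is zero in both. The two posteriors differ, so the sum of the two global regrets has a positive minimum over all outputs. Take $\eta$ to be one third of that minimum. □

### A.6. Proof of Lemma 1

Assume $\delta\ne0$. Let $Y_+$ and $Y_-$ be the sets where $\delta$ is positive and negative. Put $\tau=\sum_{y\in Y_+}\delta_y$ and $u_y=|\delta_y|/\tau$. The $u_y$ sum to one on each of the two sets. All double sums below range over $y\in Y_+$ and $z\in Y_-$.

Set $\bar x_y=|\delta_y|/r(y)$. Then

$$\sum_y\frac{\delta_y^2}{r(y)}=\tau\sum_{y,z}u_yu_z(\bar x_y+\bar x_z).\tag{21}$$

Fix $k$, write $W=W_k$, and set $x_y=|\delta_y|/r_k(y)\ge\bar x_y$. For any $a$, the sum minimized in (11) is at least

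$$\tau\sum_{y,z}u_yu_z\Big[W(y)\frac{(x_y-a)^2}{x_y}+W(z)\frac{(x_z+a)^2}{x_z}\Big].$$

By Cauchy–Schwarz, the bracket is at least

$$T_k(y,z)=\frac{(x_y+x_z)^2}{x_y/W(y)+x_z/W(z)},$$

interpreted as zero if either weight vanishes. By (21), it suffices to prove $\sum_{k\in I}T_k(y,z)\ge cs$, where $s=\bar x_y+\bar x_z$.

First, $T_k\ge\min\{W(y),W(z)\}\,s$. This gives $c=\omega(I)$.

Second, if $r_k=r$, then $T_k=s\,h_{\bar x_y/s}(W(y),W(z))$. This gives $c=\lambda(I)$.

Finally, suppose by symmetry that $\rho=\bar x_y/s\ge1/2$. The function $x\mapsto x/(x+\bar x_z)^2$ decreases for $x\ge\bar x_z$. Therefore

$$\frac{x_y}{(x_y+x_z)^2}\le\frac{x_y}{(x_y+\bar x_z)^2}\le\frac\rho s,\qquad
\frac{x_z}{(x_y+x_z)^2}\le\frac1{4x_y}\le\frac1{4\rho s}.$$

Put $d=\rho+1/(4\rho)$, which is at most $5/4$ for $\rho\in[1/2,1]$. The two bounds give

$$T_k\ge\frac sd\,h_{\rho/d}(W(y),W(z)).$$

The parameter $\rho/d$ does not depend on $k$. Summing over $I$ gives $c=\frac45\lambda(I)$. □

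### A.7. Proof of Lemma 2

Take finitely many pairs $(p_j,H_j)$ with $H_j\in\mathcal H$. For a probability vector $\mu$ on these pairs, put

$$r=\sum_j\mu_jp_j,\qquad r_k=\sum_{j:\,k\in H_j}\mu_jp_j,$$

and define

$$\Gamma(\mu)=\sum_k\Big[\sum_{j:\,k\in H_j}\mu_j\Lambda_k(p_j)-\Lambda_k(r_k)\Big]-c\Big[\sum_j\mu_j\Lambda_0(p_j)-\Lambda_0(r)\Big].\tag{22}$$

**Step 1: $\Gamma\ge0$.** By continuity, we may assume that all $p_j$ are positive. At a point mass $\mu$, we have $\Gamma=0$.

Otherwise choose $i\ne j$ with $\mu_i,\mu_j>0$. Consider the segment obtained by moving mass between these two coordinates. Put $I=H_i\cap H_j$ and $\delta=p_i-p_j$. Along the segment, $r$ and every $r_k$ with $k\in I$ move with velocity $\delta$. In its interior, $0<r_k\le r$ for these $k$. If $\mathcal H$ has one member, then $r_k=r$ for these $k$.

The second derivative of $\Lambda_0(r)$ is $\sum_y\delta_y^2/r(y)$, because $\delta$ sums to zero. By Lemma 1,

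$$\sum_{k\in I}\Lambda_k(r_k)-c\Lambda_0(r)$$

is convex along the segment. Each remaining $\Lambda_k(r_k)$ is also convex, and all other terms of (22) are affine. Thus $\Gamma$ is concave on the segment.

It follows that $\Gamma(\mu)$ is at least its value at one of the endpoints. Both endpoints have smaller support than $\mu$. Induction on the support size proves $\Gamma\ge0$.

**Step 2: a common point.** By (12), the $k$-th bracket in (22) equals

$$\sum_{j:\,k\in H_j}\mu_jG_k(p_j,g_k)-G_k(r_k,g_k).$$

The last bracket equals $\sum_j\mu_j\mathrm{KL}(p_j\|r)$. Since $G_k\ge0$, Step 1 implies

$$\sum_{j:\,\mu_j>0}\mu_j\Big[\sum_{k\in H_j}G_k(p_j,g_k)-c\,\mathrm{KL}(p_j\|r)\Big]\ge0.$$

Let $F_j$ be the set of $\mu$ for which the $j$-th bracket here is nonnegative. It is closed, by lower semicontinuity of KL. Every $\mu$ belongs to some $F_j$ with $\mu_j>0$. The KKM lemma [14] states that closed subsets of a simplex with this covering property have a common point. Its mixture $r$ satisfies the required inequality for all the chosen pairs.

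The sets of valid $q$, one for each $(p,H)$, are therefore closed subsets of $\Delta$ with the finite intersection property. Compactness completes the proof. □

### A.8. Proof of Lemma 3

Put $r_t=q+t(p-q)$. The function

$$t\mapsto\sum_{k\in I}G_k(r_t,q_{|k})-\lambda(I)\mathrm{KL}(r_t\|q)$$

has value and derivative zero at $t=0$. It is convex on $[0,1)$ by Lemma 1 and continuous at 1. This proves the first claim.

For the converse, choose $y,z,\beta$ with $\sum_{k\in I}h_\beta(W_k(y),W_k(z))<c$. Let $d=\mathbf 1_y-\mathbf 1_z$, and let positive $r\in\Delta$ tend to $(1-\beta)\mathbf 1_y+\beta\mathbf 1_z$. Formula (11) gives

$$\frac{Q_k(r,d)}{1/r(y)+1/r(z)}\longrightarrow h_\beta(W_k(y),W_k(z)).$$

Fix a positive $r$ for which the sum of these ratios over $I$ is below $c$. With $\delta=td$, Taylor's theorem shows that $J_I/J$ tends to that sum as $t\to0$. □

### A.9. Proof of Lemma 4

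Fix a pair, and let $w\ge\omega_{2f}$ be the sum of its $n-2f$ smallest values $c_k$. The capped masses total $w+2fc^*$, so trimming leaves mass $w$. Clients outside $H$ own capped mass at most $fc^*$.

Measure quantiles by cumulative mass from below. For $0<v\le w$, the $v$-quantile of the honest mass is at most the $(v+fc^*)$-quantile of the whole mass. Hence the lowest $w$ units of honest mass have mean at most $\Theta_{yz}$. Symmetrically, the highest $w$ units have mean at least $\Theta_{yz}$.

A convex combination of these two selections has mean $\Theta_{yz}$ and total mass $w$, and it uses at most $c_k$ from client $k$. Scale it by $\omega_{2f}/w$. The same weights serve the pair $(z,y)$ by antisymmetry. □
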